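# Propagation of chaos for Langevin dynamics with exponentially integrable interaction potentials

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The Gibbs measure $e^{-H_N/c}dx$ of $N$ particles on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with energy $H_N=\frac1N\sum_{i<j}W(x_i-x_j)$, is sampled by the Langevin dynamics

$$dX_i=-\frac1N\sum_{j\ne i}\nabla W(X_i-X_j)\,dt+\sqrt{2c}\,dB_i. \tag{1.1}$$

For large $N$ the particles are expected to be almost independent, with common density solving

$$\partial_t\rho=c\Delta\rho+\operatorname{div}(\rho\,\nabla W*\rho). \tag{1.2}$$

This is the Wasserstein gradient flow of the free energy $c\int\rho\log\rho+\frac12\int\rho\,W*\rho$, see [2]. Neither the Gibbs measure nor the free energy involves the force $\nabla W$.

For one particle in an external potential, Bobrin [1] uses this fact to show that the dynamics is stable when the potentials converge uniformly and their gradients do not. He then asks how much noise is needed to keep the process out of the small traps of an oscillating potential. A result in fixed dimension does not control (1.1) as $N\to\infty$, since changing $W$ by $\delta$ can change $H_N$ by order $N\delta$. Moreover, many particles can create traps collectively.

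We show that the mean-field limit on the torus needs no assumption on the force. It is enough that $W$ is even and

$$\int_{\mathbb T^d}\big(e^{\lambda W}+e^{-\beta W}\big)dx<\infty\quad\text{for some }\lambda>0\text{ and some }\beta>\frac1{2c}. \tag{1.3}$$

We start from a smooth positive density. As long as the solution of (1.2) stays smooth, we bound a Rényi divergence between the law of all $N$ particles and $\rho_t^{\otimes N}$. The bound is uniform in $N$ and along smooth approximations of $W$ that satisfy (1.3) uniformly. We also prove a central limit theorem.

The solution stays smooth for all times when $W$ is bounded and measurable, for instance a square well or a nowhere differentiable function. The same holds for the Keller–Segel potential in its whole subcritical range. For this uniform statement, neither half of (1.3) can be weakened: otherwise there are potentials tending to zero in $L^1$ that freeze the particles. Thus $1/(2\beta)$ is the exact noise threshold for this class of interactions.

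Propagation of chaos is classical for Lipschitz forces [3], and a gradient flow proof for semiconvex $W$ is given in [4]. Jabin and Wang [5] allow forces $K\in W^{-1,\infty}$ with $\operatorname{div}K\in W^{-1,\infty}$. For $K=-\nabla W$, the second condition costs one derivative of $W$. The modulated energy of Serfaty [6] and the modulated free energy of Bresch, Jabin and Wang [7] reach Riesz and attractive logarithmic potentials. They rest on estimates for the commutator kernel $(v(x)-v(y))\cdot\nabla W(x-y)$. Other singular forces are treated in [10, 11, 12, 13], and Gaussian fluctuations for singular forces in [14].

Several of these works allow power singularities, which (1.3) excludes, but all of them put conditions on the force. To our knowledge the mean-field limit was not known, even without a rate, for a general continuous $W$.

## 2. Main results

Let $W^\varepsilon$ be a sequence of smooth even potentials such that

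$$W^\varepsilon\to W\text{ in }L^1(\mathbb T^d),\qquad \sup_\varepsilon\int\big(e^{\lambda W^\varepsilon}+e^{-\beta W^\varepsilon}\big)<\infty,\qquad\lambda>0,\quad\beta>\frac1{2c}. \tag{2.1}$$

By Jensen's inequality, the even mollifications of any even $W$ satisfying (1.3) form such a sequence. By uniform integrability, (2.1) implies $W^\varepsilon\to W$ in $L^2$.

Fix a smooth positive probability density $\rho_0$. Let $\rho^\varepsilon$ and $\rho$ solve (1.2) from $\rho_0$, with potentials $W^\varepsilon$ and $W$, where $\nabla W*\rho$ means $W*\nabla\rho$. We show in Section 4 that $\rho$ is smooth on a maximal interval $[0,T_*)$ with $T_*>0$, and that $\rho^\varepsilon\to\rho$ there.

Let $f^{N,\varepsilon}_t$ be the density of the solution of (1.1) with potential $W^\varepsilon$, and let $\mu_t^{N,\varepsilon}$ be its empirical measure. Write

$$\|f\,|\,P\|_p=\Big(\int (f/P)^p\,P\,dx\Big)^{1/p}.$$

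**Theorem 2.1.** *Assume (2.1). For every $T<T_*$ and $p>1$ there are $q>1$ and $C$ such that, for all $N\ge2$, all $\varepsilon$ and all initial densities,*

$$\sup_{t\le T}\big\|f_t^{N,\varepsilon}\,\big|\,(\rho^\varepsilon_t)^{\otimes N}\big\|_q\le C\,\big\|f_0^{N,\varepsilon}\,\big|\,\rho_0^{\otimes N}\big\|_p. \tag{2.2}$$

*Moreover, $T_*=\infty$ in each of the following cases.*

*(a) $W=W_0+W_1$, where $\int e^{n|W_1|}<\infty$ for every $n$, and either $W_0=0$, or $d\ge2$ and $W_0$ has a weak gradient with $|\nabla W_0(x)|\le C/|x|$.*

*(b) $c\ge c_0$, where $c_0$ depends only on $d,\rho_0,\lambda,\beta$ and the supremum in (2.1). In this case $q$ and $C$ can be chosen independent of $T$.*

**Corollary 2.2.** *Assume (2.1), let $T<T_*$, and let the initial positions be independent with density $\rho_0$. There is $C$ such that, for all $N$, $\varepsilon$, $t\le T$, $k\le N$, $u>0$ and all measurable $|\varphi|\le1$,*

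$$H\big(f_t^{N,\varepsilon}\,\big|\,(\rho_t^\varepsilon)^{\otimes N}\big)\le C,\qquad \big\|\operatorname{Law}(X_1(t),\dots,X_k(t))-(\rho_t^\varepsilon)^{\otimes k}\big\|_{TV}\le C\sqrt{k/N},$$

$$\mathbb P\Big(\Big|\int\varphi\,d(\mu_t^{N,\varepsilon}-\rho_t^\varepsilon)\Big|>u\Big)\le Ce^{-Nu^2/C}.$$

*In particular, $\mu_t^{N,\varepsilon}\to\rho_t$ weakly in probability as $N\to\infty$ and $\varepsilon\to0$, at any relative speed. The three bounds also hold, with $\rho$ in place of $\rho^\varepsilon$, for every weak limit point of $f_t^{N,\varepsilon}$ as $\varepsilon\to0$.*

Here $H$ is the relative entropy, not divided by $N$. The limit points give a meaning to the law of (1.1) for the rough potential itself. If the $W^\varepsilon$ are uniformly bounded, the usual energy estimate shows that there is only one. It equals $mh_t$, where $m=e^{-H_N/c}$ and $h$ is the finite-energy solution of $m\,\partial_th=c\operatorname{div}(m\nabla h)$.

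For the Keller–Segel potential on $\mathbb T^2$, which is $\frac\chi{2\pi}\log|x|$ plus a smooth function near the origin, (1.3) says exactly that $\chi<8\pi c$. Case (a) applies, and the entropy bound is $O(1)$, compared with $O(N^{1-\theta})$ in [7].

The order $N^{-1/2}$ for the empirical measure is optimal, and its fluctuations are Gaussian. Given $t<T_*$ and a smooth real function $\varphi$, let $\varphi_s$ solve the backward linearized equation

$$\partial_s\varphi_s+c\Delta\varphi_s-(\nabla W*\rho_s)\cdot\nabla\varphi_s+W*\operatorname{div}(\rho_s\nabla\varphi_s)=0,\qquad\varphi_t=\varphi. \tag{2.3}$$

Put $\Sigma^2=\operatorname{Var}_{\rho_0}(\varphi_0)+2c\int_0^t\!\int|\nabla\varphi_s|^2\rho_s\,dx\,ds$. Define $\Sigma_\varepsilon^2$ in the same way from $W^\varepsilon$ and $\rho^\varepsilon$.

**Theorem 2.3.** *Under the assumptions of Corollary 2.2, $\Sigma_\varepsilon\to\Sigma$ and*

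$$\Big|\mathbb E\exp\Big(i\sqrt N\int\varphi\,d(\mu_t^{N,\varepsilon}-\rho_t^\varepsilon)\Big)-e^{-\Sigma_\varepsilon^2/2}\Big|\le\frac C{\sqrt N},$$

*with $C$ independent of $N$ and $\varepsilon$.*

The last theorem shows that both integrability conditions in (2.1) are sharp.

**Theorem 2.4.** *Let $c>0$, and let $\Psi:[0,\infty)\to[1,\infty)$ be nondecreasing with $\log\Psi(s)=o(s)$. For each of the conditions*

*(i) $W_N\ge0$ and $\sup_N\int\Psi(W_N)<\infty$,*

*(ii) $W_N\le0$ and $\sup_N\int e^{-W_N/(2c)}<\infty$,*

*there are smooth even potentials $W_N\to0$ in $L^1$ that satisfy it and have the following property. For every $t$ and any initial laws, the system of $N$ particles with potential $W_N$ satisfies $\max_i\mathbb E|X_i(t)-X_i(0)|^2\to0$.*

In these examples the limiting equation is the heat equation, yet the empirical measure does not move.

To prove Theorem 2.1 we compare $f_t$ with a modulated Gibbs measure, as in [7, 8]. Following [7], only the rough part of the potential enters this measure. The new step is to remove the commutator by integrating by parts in one particle at a time, after dividing out that particle's Boltzmann factor. This is suggested by the dual formula for the Fisher information in [1, Remark 3.1], which contains the exponential of the potential but not its gradient. The resulting error is absorbed by the dissipation, as in [5].

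From now on $c=1$, which is achieved by replacing $W$ with $W/c$ and rescaling time. We may then assume $0<\lambda\le\frac12<\beta$.

## 3. Information-theoretic estimates

**3.1. Rényi divergences.** We use the notation $\|f|P\|_p$ also when $f$ and $P$ are not normalized. With $p^*=p/(p-1)$, Hölder's inequality gives

$$\int|F|f\le\|f|P\|_p\,\|F\|_{L^{p^*}(P)}. \tag{3.1}$$

Given $p,p_1>1$, define $r\in(1,p)$ by $r(p-1)/(p-r)=p_1$. Hölder's inequality with exponent $p/r$ gives

$$\|f|G\|_r\le\|f|P\|_p\,\|P|G\|_{p_1}^{1-1/p}. \tag{3.2}$$

For probability densities, Jensen's inequality gives $H(f|P)\le p^*\log\|f|P\|_p$.

**3.2. Exponential moments.** The first lemma is a form of Bernstein's inequality. The second uses the decoupling method for $U$-statistics, see [15]. Its part (a) is a version for unbounded kernels of the large deviation estimate in [5].

**Lemma 3.1.** *Let $Y_1,\dots,Y_n$, $n\le N$, be independent and centered, with $\mathbb E(e^{|Y_j|}-1)\le\sigma^2\le1$. Put $\psi=\frac1N\sum Y_j$. For $|s|\le1$ and $m\ge1$,*

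$$\mathbb Ee^{sN\psi}\le e^{N\sigma^2s^2},\qquad\mathbb Ee^{\frac N8\min(\psi^2,|\psi|)}\le3,\qquad\|\psi\|_{L^m}\le C\Big(\sigma\sqrt{\tfrac mN}+\tfrac mN\Big).$$

*Proof.* The power series gives $\mathbb Ee^{sY_j}\le1+s^2\sigma^2$, hence the first bound. Markov's inequality with $|s|=\min(u/2\sigma^2,1)$ yields
$$\mathbb P(|\psi|>u)\le2\exp\big(-\tfrac N4\min(u^2/\sigma^2,u)\big).$$
The other two bounds follow by integration. □

Let $\rho$ be a probability density and $P=\rho^{\otimes N}$. Call a symmetric kernel $h$ *centered* if $\int h(x,y)\rho(y)dy=0$ for all $x$, and put $U_h=\frac1N\sum_{i<j}h(x_i,x_j)$.

**Lemma 3.2.** *Let $h$ be centered, with $\sup_x\int(e^{|h(x,y)|}-1)\rho(y)dy\le\sigma^2\le1$. Then*

*(a) $\int e^{|U_h|/16}P\le6$;*

*(b) $\|U_h\|_{L^m(P)}\le Cm\big(\sigma+\sqrt{m/N}\big)$ for $1\le m\le N$, with a universal constant $C$.*

*Proof.* For $J\subset\{1,\dots,N\}$ put
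$$\psi(y)=\frac1N\sum_{i\in J}h(x_i,y),\qquad U^J=\sum_{j\notin J}\psi(x_j).$$
Then $U_h$ is the average of $2U^J$ over all subsets $J$, so by convexity it suffices to estimate $U^J$. Lemma 3.1 applies to $\psi(y)$ for each $y$. Since $\int\psi\rho=0$, we have $\int e^{s\psi}\rho\ge1$, and under $P$

$$\mathbb E\big[e^{sU^J}\,\big|\,(x_i)_{i\in J}\big]\le\Big(\int(e^{s\psi}-s\psi)\rho\Big)^N. \tag{3.3}$$

For (a), take $s=\pm\frac18$ and move the $N$-th power inside the integral by Jensen's inequality. Since $e^z-z\le e^{\min(z^2,|z|)}$, Lemma 3.1 gives $\mathbb Ee^{\pm U^J/8}\le3$.

For (b), put $\tau=\sigma+\sqrt{m/N}$, $s=1/(2\tau)$ and $\Lambda=Ns^2\int\psi^2e^{s|\psi|}\rho$. By (3.3), $\mathbb Ee^{s|U^J|-\Lambda}\le2$. Hence
$$s\|U^J\|_{L^m}\le Cm+\|\Lambda\|_{L^m}.$$
Because $2ms\le N$, Lemma 3.1 gives $\mathbb Ee^{2ms|\psi(y)|}\le2e^m$. It also gives $\|\psi(y)\|_{L^{4m}}^2\le C\tau^2m/N$. The inequalities of Minkowski and Cauchy–Schwarz now show that $\|\Lambda\|_{L^m}\le Cm$. □

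**3.3. The modulated Gibbs measure.** Suppose that $\rho\le M$ and that $R$ is an even function with

$$\int\Theta(R)\,dx\le\eta,\qquad\Theta(s)=e^{\lambda s_+}+e^{\beta s_-}-2. \tag{3.4}$$

Since $\Theta(s)\ge e^{\lambda|s|}-1$, we have $\|R\|_1\le\eta/\lambda$. Define

$$R_\rho(x,y)=R(x-y)-R*\rho(x)-R*\rho(y)+\int\rho\,R*\rho,$$

$$Q=U_{R_\rho},\qquad G=e^{-Q}P,\qquad\Phi_i=\frac1N\sum_{j\ne i}R_\rho(x_i,x_j).$$

The kernel $R_\rho$ is centered and differs from $R(x-y)$ by at most $3M\eta/\lambda$. We assume $8M\eta\le1$. Then $\lambda R_\rho$ satisfies the hypothesis of Lemma 3.2 with $\sigma^2=8M\eta$. More generally, Lemma 3.2(a) applies to $\kappa h$, for some $\kappa=\kappa(A,\lambda,M)>0$, whenever

$$h\text{ is centered and }|h(x,y)|\le A(1+|R(x-y)|). \tag{3.5}$$

Fix $1<\gamma<\gamma'<2\beta$, depending only on $\beta$.

**Lemma 3.3.** *There are $\eta_0>0$ and $C$, depending only on $\lambda,\beta,M$, such that for $\eta\le\eta_0$ and all $N$,*

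$$\|G|P\|_\gamma\le C,\qquad\|P|G\|_{1+\lambda/16}\le C.$$

*Proof.* The second bound is Lemma 3.2(a). For the first, it suffices to show that $P(-Q>u)\le e^{-\gamma'u}$ for $u\ge1$.

Suppose first that $1\le u\le\delta N$. Markov's inequality and Lemma 3.2(b), with $m=\gamma'u$, give
$$P(|Q|>u)\le\Big(C\gamma'\lambda^{-1}\big(\sigma+\sqrt{\gamma'\delta}\big)\Big)^{\gamma'u}.$$
Fix $\delta\le1/\gamma'$ so small that this is at most $e^{-\gamma'u}$ for all small $\eta$.

For larger $u$, notice that
$$-2\beta Q\le\frac1N\sum_i\Big(\beta\sum_{j\ne i}R_-(x_i-x_j)\Big)+\frac{3\beta M\eta}\lambda N.$$
Apply Jensen's inequality to the average over $i$, and integrate first in the variables $x_j$, $j\neq i$. For small $\eta$ this gives
$$\int e^{-2\beta Q}P\le(1+M\eta)^Ne^{3\beta M\eta N/\lambda}\le e^{(2\beta-\gamma')\delta N}.$$
Markov's inequality proves the claim for $u\ge\delta N$. □

Each $\Phi_i$ is typically of order $N^{-1/2}$. The main error term will be
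$$Z=\sum_i\Phi_i^2e^{2|\Phi_i|}.$$

**Lemma 3.4.** *Given $m,A\ge1$, there are $\kappa>0$ and $N_0$, depending only on $m,A,\lambda$, and a decomposition $Z=Z_0+Z_1$ into nonnegative terms, such that for $N\ge N_0$*

$$\int e^{\kappa Z_0}P\le3,\qquad\|Z_1\|_{L^m(P)}\le A^{-N}.$$

*Proof.* Conditionally on $x_i$, Lemma 3.1 applies to $\lambda\Phi_i$. Let $Z_1$ collect the terms with $|\Phi_i|>L$. Each is at most $e^{4|\Phi_i|}$, and $\int e^{\lambda N|\Phi_i|}P\le2e^N$. So for $N\ge8m/\lambda$,
$$\|Z_1\|_{L^m(P)}\le N\big(2e^{N-\lambda NL/2}\big)^{1/m}.$$
Fix $L$, independent of $N$, so that this is at most $A^{-N}$. The remaining terms satisfy
$$Z_0\le C_L\,\frac1N\sum_iN\min(\lambda^2\Phi_i^2,\lambda|\Phi_i|).$$
Jensen's inequality and Lemma 3.1 give the bound on $Z_0$. □

## 4. The limiting gradient flow

If $W$ has no derivatives, the nonlinear term in (1.2) has the same order as the Laplacian. It can still be absorbed, because $W$ is a smooth function plus a small one.

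**Proposition 4.1.** *Let $W\in L^2(\mathbb T^d)$ be even.*

*(a) Equation (1.2) has a unique maximal smooth positive solution, defined on an interval $[0,T_*)$. If $T_*<\infty$, then $\|\rho_t\|_2$ is unbounded. If smooth potentials $W^\varepsilon$ converge to $W$ in $L^2$, then $\rho^\varepsilon\to\rho$ in $C([0,T];C^k)$ for all $k$ and all $T<T_*$.*

*(b) If $\|W\|_2\le1/(2\|\rho_0\|_2+2)$, then $T_*=\infty$, $\rho\ge1/C$ and $\|\rho_t-1\|_{C^2}\le Ce^{-t}$, with $C=C(d,\rho_0)$.*

*(c) If $W$ satisfies (1.3) and condition (a) of Theorem 2.1, then $T_*=\infty$.*

*Proof.* Suppose that $\|\rho_t\|_2\le A$ on some time interval. Write $W=S+R$ with $S$ smooth and $\|R\|_2\le1/(2A)$. Put $y_k=\|\nabla^k\rho\|_2^2$. The equation gives
$$y_k'+y_{k+1}\le\|\nabla^k(\rho\,\nabla W*\rho)\|_2^2.$$
In the Leibniz expansion, the leading term satisfies
$$\|\rho\,W*\nabla^{k+1}\rho\|_2\le A\|\nabla^{k+1}S\|_\infty+\tfrac12y_{k+1}^{1/2}.$$
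The other terms are bounded by $C\|W\|_2(y_jy_{k+1-j})^{1/2}$, with $1\le j\le k$. By interpolation, $y_jy_{k+1-j}\le y_1y_k$. Therefore

$$y_0'+\tfrac12y_1\le C\|\nabla S\|_\infty^2,\qquad y_k'+\tfrac12y_{k+1}\le C\|\nabla^{k+1}S\|_\infty^2+Cy_1y_k. \tag{4.1}$$

The maximum principle gives

$$\min\rho_t\ge\min\rho_0\,\exp\Big(-\int_0^t\|W*\Delta\rho_s\|_\infty ds\Big). \tag{4.2}$$

(a) If $\|\rho_0\|_2\le A-1$, the first inequality in (4.1) preserves the bound $A$ for a time depending only on $A$ and $S$. It also bounds $\int y_1dt$, so Gronwall's lemma bounds every $y_k$. If $\|R\|_2<1/(2A)$, these estimates hold with the same $S$ for all potentials close to $W$ in $L^2$. For smooth potentials, global smooth solutions exist by the classical theory. Compactness now gives local existence, and restarting gives the continuation criterion.

Let $\tilde\rho$ be a solution for a nearby potential $\tilde W$, and put $z=\tilde\rho-\rho$. The difference of the nonlinear fluxes is
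$$z\,\nabla W*\rho+\tilde\rho\,\tilde W*\nabla z+\tilde\rho\,(\tilde W-W)*\nabla\rho.$$
Take $A=1+\sup_{t\le T}\|\rho_t\|_2$. As long as $\|\tilde\rho\|_2\le A$, this difference has $L^2$ norm at most
$$\tfrac12\|\nabla z\|_2+C\|z\|_2+C\|\tilde W-W\|_2.$$
Hence $\|z_t\|_2\le C\|\tilde W-W\|_2$. For $\tilde W$ close to $W$, the bound $A$ therefore persists up to time $T$. This proves uniqueness and, together with (4.1), convergence.

(b) Take $S=0$ and $A=\|\rho_0\|_2+1$. Then $y_0$ is nonincreasing and $\int_0^\infty y_1dt\le2y_0(0)$. For $k\ge1$ we have $y_{k+1}\ge4\pi^2y_k$, so (4.1) gives $y_k\le C_ke^{-2\pi^2t}$. Conclude by Sobolev embedding and (4.2).

(c) Write $H(\rho)=\int\rho\log\rho$ and $I(\rho)=\int|\nabla\rho|^2/\rho$. The entropy inequality $\int F\rho\le H(\rho)+\log\int e^F$ gives $-W*\rho\le H(\rho)/\beta+C$. The free energy is nonincreasing and $2\beta>1$, so $H(\rho_t)$ is bounded. The same inequality then bounds $|W|*\rho_t$.

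By truncation and mollification, write $W_1=S+R$ with $S$ smooth and $\int e^{n|R|}\le2$. For large $n$, the entropy inequality gives $|R|*\rho_t\le\frac14$. Then
$$\Big|\int\nabla\rho\cdot R*\nabla\rho\Big|\le\iint|R(x-y)|\,|\nabla\log\rho(x)|^2\rho(x)\rho(y)\,dx\,dy\le\tfrac14I(\rho),$$
where we have taken $W_0,W_1,S,R$ even, as we may by symmetrization. The corresponding term for $S$ is at most $\|\Delta S\|_\infty$.

If $d\ge2$, use $\operatorname{div}(x/|x|)=(d-1)/|x|$ and a cutoff at a small radius $r$ to obtain
$$\|\nabla W_0*\rho\|_\infty\le C\sup_x\int_{B_r(x)}|\nabla\rho|+\frac Cr\le C\sup_x\rho(B_r(x))^{1/2}I(\rho)^{1/2}+\frac Cr.$$
The entropy bound makes the mass of small balls uniformly small. For suitable $r$ it follows that
$$\frac d{dt}H(\rho)=-I(\rho)-\int\nabla\rho\cdot W*\nabla\rho\le-\tfrac14I(\rho)+C.$$
If $T_*<\infty$, we conclude that $\int_0^{T_*}I(\rho_t)dt<\infty$.

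Finally, $|W*\nabla\rho|^2\le(W^2*\rho)I(\rho)$. Splitting at $|W|=L$ gives $W^2*\rho\le CL+Ce^{-\lambda L/4}y_0^{1/2}$. A suitable $L$ makes this at most $C\log(e+y_0)$. Thus
$$y_0'\le CI(\rho)\,y_0\log(e+y_0).$$
So $y_0$ is bounded on $[0,T_*)$, contradicting (a). □

## 5. Convergence above the minimal noise

In this section we prove Theorem 2.1. We first separate the rough part of the potential.

**Lemma 5.1.** *Assume (2.1), and decrease $\lambda$ and $\beta$ slightly, keeping $\beta>\frac12$. For every $\eta>0$ there is a smooth even $S$ such that $R=W^\varepsilon-S$ satisfies (3.4) for all small $\varepsilon$.*

*Proof.* Let $W_{(n)}$ be $W$ truncated at $\pm n$. By dominated convergence, $\int\Theta(W-W_{(n)})<\eta$ for large $n$. For the same reason, $\int\Theta(W-S)<\eta$ for a sufficiently fine even mollification $S$ of $W_{(n)}$. Since the exponents were decreased, the functions $\Theta(W^\varepsilon-S)$ are uniformly integrable. Their integrals therefore converge to $\int\Theta(W-S)$. □

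For the next two lemmas, let $W=S+R$ with $S$ and $R$ smooth and even. Let $\rho\le M$ be a smooth solution of (1.2) on $[0,T]$, and let $R$ satisfy (3.4) with $\eta\le\eta_0(\lambda,\beta,M)$. Define $P,Q,G,\Phi_i,Z$ from $\rho_t$ as in Section 3. Put
$$v=\nabla\log\rho+\nabla W*\rho,\qquad a=\frac{\partial_t\rho}\rho=\frac{\operatorname{div}(\rho v)}\rho.$$
Assume that, for a constant $M'$ and a positive continuous function $\omega$,

$$\rho\ge\frac1{M'},\quad|S|\le M',\quad|\nabla S|+|\nabla W*\rho_t|+|v_t|+|a_t|\le\omega(t)\le M',\quad\int_0^T\omega\le M'. \tag{5.1}$$

No constant below depends on derivatives of $R$.

The density of (1.1) solves $\partial_tf=\sum_i\operatorname{div}_i(\nabla_if+f\nabla_iH_N)$. With $g=f/G$, this reads

$$\partial_tf=\sum_i\operatorname{div}_i\big(G\nabla_ig+gG\,(v(x_i)+e_i)\big), \tag{5.2}$$

where
$$e_i=\frac1N\sum_{j\ne i}\big(\nabla S(x_i-x_j)-\nabla S*\rho(x_i)\big)-\frac1N\nabla W*\rho(x_i).$$
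The next identity allows us to integrate by parts against $G$ without differentiating $Q$.

**Lemma 5.2.** *For a smooth function $F$ and a smooth $d$-component field $b$ on $(\mathbb T^d)^N$,*

$$-\int b\cdot\nabla_iF\,G=\int(e^{\Phi_i}-1)\,b\cdot\nabla_iF\,G+\int Fe^{\Phi_i}\,\frac{\operatorname{div}_i(\rho(x_i)b)}{\rho(x_i)}\,G.$$

*Proof.* The function $Q-\Phi_i$ does not depend on $x_i$. So $e^{\Phi_i}G$ is $\rho(x_i)$ times a function of the other variables. Write $-G=(e^{\Phi_i}-1)G-e^{\Phi_i}G$ and integrate the second term by parts. □

We now estimate an $L^\alpha$ norm of $g$ with a time-dependent exponent, a device that goes back to Gross [16].

**Lemma 5.3.** *Let $r\in(1,2]$. There are $C$, $N_0$ and $\alpha_1>1$, depending only on $d,r,\lambda,\beta,M,M'$, and a function $\alpha:[0,T]\to[\alpha_1,r]$ with the following property. If $f$ is a smooth positive solution of (5.2) with $\|f_0|G_0\|_r\le1$, then*

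$$\sup_{t\le T}\int g^{\alpha(t)}G\le C.$$

*For $N\ge N_0$ one also has $\int_0^T\!\int g^{\alpha-2}|\nabla g|^2G\,dx\,dt\le C$.*

*Proof. Step 1: a crude bound.* Since $e^{-H_N}$ is invariant, $\|f_t|e^{-H_N}\|_r$ is nonincreasing. Also $|\log G+H_N|\le CN$, by the bounds on $\rho$, $S$ and $R*\rho$. Hence

$$\|g_t\|_{L^r(G_t)}\le C_1^N. \tag{5.3}$$

The mass of $G$ is bounded by Lemma 3.3, so (5.3) settles any bounded range of $N$. From now on $N$ is large.

*Step 2: the differential inequality.* Put $\alpha_0=(1+r)/2$. Let $\alpha(t)\in(1,\alpha_0]$ be a $C^1$ function, to be chosen, and set $Y=\int g^\alpha G$. By (5.2) and the identity $\partial_t\log G=\sum_ia(x_i)-\partial_tQ$,

$$\begin{aligned}Y'={}&-(\alpha-1)\int\Big[\alpha g^{\alpha-2}|\nabla g|^2+\sum_i\nabla_i(g^\alpha)\cdot(v(x_i)+e_i)+g^\alpha\Big(\sum_ia(x_i)-\partial_tQ\Big)\Big]G\\&+\alpha'\int g^\alpha\log g\,G.\end{aligned}$$

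Apply Lemma 5.2 with $F=g^\alpha$ and $b=v(x_i)$. Writing $b_i=(e^{\Phi_i}-1)v(x_i)-e_i$, we obtain

$$\begin{aligned}Y'={}&(\alpha-1)\int\Big[-\alpha g^{\alpha-2}|\nabla g|^2+\alpha g^{\alpha-1}\sum_i\nabla_ig\cdot b_i+g^\alpha\Big(\sum_i(e^{\Phi_i}-1)a(x_i)+\partial_tQ\Big)\Big]G\\&+\alpha'\int g^\alpha\log g\,G.\end{aligned}$$

The terms linear in $R$ in the last parenthesis combine to
$$\sum_i\Phi_ia(x_i)+\partial_tQ=U_h,\qquad h(x,y)=(a(x)+a(y))R_\rho(x,y)+\partial_tR_\rho(x,y).$$
Differentiating $\int R_\rho(x,y)\rho(y)dy=0$ in time shows that $h$ is centered. By (5.1), $h/\omega$ satisfies (3.5).

Now use Young's inequality, together with $|e^z-1|\le|z|e^{|z|}$ and $|e^z-1-z|\le z^2e^{|z|}$. We get

$$\begin{aligned}Y'+\frac{\alpha-1}2\int g^{\alpha-2}|\nabla g|^2G\le{}& C_2\,\omega\,(\alpha-1)\int g^\alpha\Big(Z+\sum_i\frac{|e_i|^2}{\omega^2}+\frac{|U_h|}\omega\Big)G\\&+\alpha'\int g^\alpha\log g\,G.\end{aligned} \tag{5.4}$$

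*Step 3: the error terms.* Let $m=(r/\alpha_0)^*$. We have $g^\alpha\le1+g^{\alpha_0}$. By Hölder's inequality, (5.3), (3.1) and Lemma 3.3, any decomposition from Lemma 3.4 satisfies
$$\int g^\alpha Z_1G\le C_3^N\|Z_1\|_{L^{m\gamma^*}(P)}.$$
Choose the decomposition so that the right-hand side is at most $1$.

Put $\Xi=Z_0+\omega^{-2}\sum_i|e_i|^2+\omega^{-1}|U_h|$. Each of its three terms has an exponential moment under $P$, uniformly in $N$ and $t$. For the first this is Lemma 3.4, and for the third it is Lemma 3.2(a). For the second, condition on $x_i$. Up to an error $O(1/N)$, the vector $e_i/\omega$ is $1/N$ times a sum of bounded independent centered vectors. Lemma 3.1 bounds an exponential moment of $N|e_i|^2/\omega^2$, and Jensen's inequality handles the average over $i$.

By Hölder's inequality and Lemma 3.3, there is therefore $\kappa>0$ with $\int e^{\kappa\Xi}G\le C$. The inequality $uz\le u\log u+e^z$, with $u=g^\alpha$ and $z=\kappa\Xi$, yields
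$$\int g^\alpha\Xi\,G\le\frac\alpha\kappa\int g^\alpha\log g\,G+C.$$

*Step 4: the exponent.* Define $\alpha$ by
$$\alpha'=-\frac{C_2}\kappa\,\omega\,\alpha(\alpha-1),\qquad\alpha(0)=\alpha_0.$$
Then $\alpha-1\ge(\alpha_0-1)e^{-2C_2M'/\kappa}$. The terms containing $\log g$ in (5.4) cancel, and its right-hand side is at most $C\omega$. Since $Y(0)\le C$, integration in time proves both claims. □

*Proof of Theorem 2.1.* Proposition 4.1(a) bounds $\rho^\varepsilon$ in $C^2$ and from below on $[0,T]$, uniformly in $\varepsilon$. This fixes $M$, and then $\eta_0$. Choose $S$ by Lemma 5.1 with $\eta=\eta_0$. For the finitely many remaining values of $\varepsilon$, take $S=W^\varepsilon$ and $R=0$. Placing all derivatives in the convolutions on $\rho^\varepsilon$, we see that (5.1) holds with constant $\omega$, uniformly in $\varepsilon$.

By approximation in $L^p$, at fixed $N$ and $\varepsilon$, we may assume that $f_0$ is smooth and positive. By (3.2) and Lemma 3.3, there is $r\in(1,2]$ with
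$$\|f_0|G_0\|_r\le C\|f_0|P_0\|_p.$$
Lemma 5.3 and linearity give $\|f_t|G_t\|_{\alpha_1}\le C\|f_0|G_0\|_r$. A second use of (3.2) and Lemma 3.3 gives $q>1$ with $\|f_t|P_t\|_q\le C\|f_t|G_t\|_{\alpha_1}$. This proves (2.2).

Case (a) is Proposition 4.1(c). In case (b), the rescaled potentials $W^\varepsilon/c$ satisfy
$$\sup_\varepsilon\int\big(e^{|W^\varepsilon|/c}-1\big)=O(1/c)$$
by convexity. For large $c$, Proposition 4.1(b) applies to them and to their limit, and they satisfy (3.4) with $\lambda=\frac12$, $\beta=1$ and $\eta\le\eta_0$. We can then take $S=0$ and $\omega(t)=Ce^{-t}$. The constants in (5.1) no longer depend on $T$. □

*Proof of Corollary 2.2.* The right-hand side of (2.2) equals $C$. This bound passes to weak limits as $\varepsilon\to0$, by testing (3.1) with continuous functions and using duality.

The entropy bound follows from Section 3.1. By exchangeability and superadditivity, the relative entropy of $k$ particles is at most $C/\lfloor N/k\rfloor$, and Pinsker's inequality gives the second bound. Finally, (3.1) gives $f_t(E)\le CP_t(E)^{1/q^*}$ for every event $E$. Hoeffding's inequality under $P_t$ gives the third bound. □

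## 6. Gaussian fluctuations

*Proof of Theorem 2.3.* The splitting used in Proposition 4.1 gives, uniformly for small $\varepsilon$,
$$\|\nabla^kW^\varepsilon*(\rho^\varepsilon\nabla\varphi)\|_2\le\tfrac12\|\nabla^{k+1}\varphi\|_2+C_k\|\varphi\|_{H^k}.$$
So energy estimates bound the solutions of (2.3) in every $H^k$, uniformly in $\varepsilon$. The case $k=0$ also gives uniqueness for the limiting equation. By compactness the solutions converge, and $\Sigma_\varepsilon\to\Sigma$.

Now drop the index $\varepsilon$ and use the notation of Section 5. We may assume that $N$ is large. Write
$$[u]=\sum_j\Big(u(x_j)-\int u\rho_s\Big),\qquad\mathcal L\varphi=\frac{\operatorname{div}(\rho\nabla\varphi)}\rho,\qquad F=\exp\big(iN^{-1/2}[\varphi_s]\big).$$
Use (5.2), and apply Lemma 5.2 to the function $g$ and the fields $\nabla_jF$. Since $\int\varphi\,\partial_s\rho=-\int v\cdot\nabla\varphi\,\rho$, we find

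$$\begin{aligned}\frac d{ds}\int Ff={}&\int Ff\Big(\frac{iB}{\sqrt N}-\frac1N\sum_je^{\Phi_j}|\nabla\varphi(x_j)|^2\Big)\\&+\sum_j\int(e^{\Phi_j}-1)\nabla_jF\cdot\nabla_jg\,G,\end{aligned} \tag{6.1}$$

where
$$B=[\partial_s\varphi+\mathcal L\varphi-v\cdot\nabla\varphi]+\sum_j\Big((e^{\Phi_j}-1)\mathcal L\varphi(x_j)-e_j\cdot\nabla\varphi(x_j)\Big).$$

Up to an error $O(1+Z)$, the last sum equals $\frac1N\sum_{j\ne k}K(x_j,x_k)$, with
$$K(x,y)=R_\rho(x,y)\mathcal L\varphi(x)-\big(\nabla S(x-y)-\nabla S*\rho(x)\big)\cdot\nabla\varphi(x).$$
The $\rho$-mean of $K$ in $y$ is zero. Its mean in $x$ is $w(y)-\int w\rho$, where $w=W*\operatorname{div}(\rho\nabla\varphi)$. Subtracting this mean and symmetrizing gives
$$\frac1N\sum_{j\ne k}K(x_j,x_k)=[w]+U_h+O(1),$$
with $h$ as in (3.5). Equation (2.3) says that $\partial_s\varphi+\mathcal L\varphi-v\cdot\nabla\varphi+w=0$. Thus $|B|\le C(1+Z+|U_h|)$.

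By Lemmas 3.1, 3.2 and 3.4, the quantities $Z$, $U_h$ and $N^{-1/2}[\,|\nabla\varphi|^2]$ are bounded in any fixed $L^m(P)$ for large $N$. By (3.1), Theorem 2.1 and Lemma 3.3, they are bounded in $L^1(f)$ and in $L^1(G)$. Moreover, $\frac1N\sum_j|e^{\Phi_j}-1|\le(Z/N)^{1/2}$. So the first term on the right of (6.1) is
$$-\Big(\int|\nabla\varphi_s|^2\rho_s\Big)\int Ff+O(N^{-1/2}).$$

Since $g^{2-\alpha}\le1+g$, the second term is bounded in absolute value by
$$\frac C{\sqrt N}\int Z^{1/2}|\nabla g|\,G\le\frac C{\sqrt N}\Big(\int g^{\alpha-2}|\nabla g|^2G+\int Z\,(G+f)\Big).$$
Its time integral is $O(N^{-1/2})$ by Lemma 5.3. At time zero, independence gives $\int Ff=e^{-\operatorname{Var}_{\rho_0}(\varphi_0)/2}+O(N^{-1/2})$. Solving the resulting linear differential equation proves the theorem. □

## 7. Trapping when the assumptions fail

*Proof of Theorem 2.4.* Fix $N$. We take
$$W_N(x)=\sum_{l=1}^dw(Kx^l),$$
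where $w$ is smooth, even and $1$-periodic, and $K$ is a large integer. The $d$ coordinates of the system decouple. Each has the form $K^{-1}Y(K^2t)$, where $Y$ solves (1.1) on the line with potential $w$.

Let $\pi$ be the Gibbs probability measure of $Y$ on $\mathbb T^N$. By periodic homogenization [17], $\mathbb E|Y_1(s)-Y_1(0)|^2/(2s)$ converges as $s\to\infty$, uniformly in the starting point, to
$$D=\min\Big\{\int|\nabla F|^2d\pi:\ F(y)-y_1\text{ is periodic}\Big\}>0.$$
For $K$ large enough, depending on $N$ and $w$, symmetry of the particles therefore gives
$$\mathbb E|X_i(t)-X_i(0)|^2\le4dDt+1/N\qquad\text{for all }i\text{ and }t.$$
It remains to choose $w$ so that $D\to0$ as $N\to\infty$.

Let $\zeta$ be smooth, with $\zeta(s)-s$ periodic. The test function $F=\frac1{N-1}\sum_{j\ge2}(y_j+\zeta(y_1-y_j))$ gives

$$D\le\frac2{N-1}+4\int\zeta'(y_1-y_2)^2d\pi. \tag{7.1}$$

Let $\theta_\delta$ be smooth, even and periodic, with $0\le\theta_\delta\le1$. We require that $\theta_\delta=1$ on $[-\delta,\delta]$ and $\theta_\delta=0$ outside $[-2\delta,2\delta]+\mathbb Z$.

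*(i) Thin walls.* Take $w=L\theta_\delta$ and $\delta=e^{-L/(2N)}$. Since $\log\Psi(s)=o(s)$, we can choose $L$ so large that
$$\delta\big(L+\Psi(dL)+4N^2\big)\le1/N.$$
Then $\|W_N\|_1\to0$ and $\int\Psi(W_N)\le\Psi(0)+4d/N$.

The partition function is at least $1-2N^2\delta\ge\frac12$, because the energy vanishes when all distances exceed $2\delta$. Choose $\zeta'$ supported in $[-\delta,\delta]+\mathbb Z$, with $0\le\zeta'\le1/\delta$. The integral in (7.1) is then at most $2e^{-L/N}/\delta=2\delta$.

*(ii) Narrow wells.* Take $w=-L\theta_\delta$ with $e^{L/2}=2/\delta$. Then $\int e^{-W_N/2}\le9^d$, and $\|W_N\|_1\le1/N$ for small $\delta$.

Join two particles if their distance on $\mathbb T$ is at most $2\delta$. The configurations whose connected components have sizes $n_1,\dots,n_m$ have volume at most $C_N\delta^{N-m}$. Their Boltzmann weight is at most $\prod_k(2/\delta)^{n_k(n_k-1)/N}$. Their contribution to the partition function is thus at most
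$$C_N\,\delta^{\sum_k(n_k-1)(1-n_k/N)}.$$
This tends to zero with $\delta$ unless $m=1$ or $m=N$. The case $m=N$ contributes at most $1$. The configurations with all particles within $\delta/2$ of the first contribute $\delta^{N-1}(2/\delta)^{N-1}=2^{N-1}$.

Consequently $\pi(m\ne1)\le2^{2-N}$ for sufficiently small $\delta<1/(8N)$. On the event $m=1$, all distances are less than $\frac14$. Choose $\zeta'$ supported in $[\frac14,\frac34]+\mathbb Z$, with $0\le\zeta'\le4$. The integral in (7.1) is then at most $2^{6-N}$.

In both cases $D\to0$. □
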